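\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dgh}{d_{\mathrm{GH}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Capture Radius in Spaces\\ Gromov--Hausdorff Close to a Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Lion and Man game with equal top speeds and no time limit. In a compact convex subset $K$ of a Euclidean space, Lion can come arbitrarily close to Man. We find, up to factors depending only on $K$, the largest distance that Man can keep forever in a compact geodesic space within Gromov--Hausdorff distance $\eps$ of $K$. As $\eps\to0$, it has order $\eps$ if $\dim K=1$, order $\eps\log(1/\eps)$ if $\dim K=2$, and order $\sqrt\eps$ if $\dim K\ge3$. In particular, the square root in Yufereva's robustness theorem cannot be replaced by a higher power of $\eps$ with a coefficient subexponential in the time bound, even when one of the two spaces is a three-dimensional Euclidean ball.
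\end{abstract}

\section*{Introduction}

The Lion and Man game was first posed in a disc \cite{littlewood,alonso} and is now studied in general metric spaces \cite{blw,mohar,georgakopoulos}. Yufereva \cite{yufereva} proved that its outcome is robust. Suppose that Lion achieves $\alpha$-capture by a time $T$ in one compact geodesic space, where $\alpha<1$, and that another such space is within Gromov--Hausdorff distance $\eps<\alpha^2$ of it. Then he achieves $\bigl(\alpha+(20T+8)\sqrt\eps\bigr)$-capture by the time $T$ in the second space. This allows one to replace an arena by a graph.

We ask how much such a replacement can really cost in the classical arenas, the convex subsets of Euclidean spaces. There Lion approaches Man exponentially fast, so the theorem of \cite{yufereva} bounds the capture radius of a nearby space by $O(\sqrt\eps\log(1/\eps))$. Attaching a small loop gives a lower bound of order $\eps$. We know of no earlier improvement of either bound.

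Our main result closes this gap in every dimension:\\
{\it Let $K$ be a compact convex subset of a Euclidean space, and let time be unlimited. As $\eps\to0$, the supremum of the capture radii of compact geodesic spaces $\eps$-close to $K$ has order $\eps$, $\eps\log(1/\eps)$ or $\sqrt\eps$, according as $\dim K$ is one, two, or at least three.}

Most of the work is in the two lower bounds. In both examples, passing from one track to another costs time of order $\eps$. In the plane, we build a barrier at which Lion pays this cost on a fixed proportion of the dyadic scales. In space, Man forces a payment at time intervals of order $\sqrt\eps$ by making small turns that Lion cannot copy.

Some ingredients are borrowed. The $\sqrt\eps$ upper bound uses the classical radial strategy, which was adapted to random geometric graphs in \cite{bdfm,alon}. The planar upper bound is a coarse relative of the guarding of a shortest path \cite{aigner}. Graphs that approximate the plane with bounded additive error were built in \cite{bi}, and hierarchies of highways appear in \cite{aldous,cai}; these works do not concern pursuit.

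Section~\ref{sec-pre} fixes the definitions, Section~\ref{sec-res} states and discusses the results, and Section~\ref{sec-proofs} proves them.

\section{Preliminaries}\label{sec-pre}

\subsection{Lion and Man game}

We use the setting of \cite{yufereva}. Let $(Y,\rho)$ be a compact geodesic space. The trajectories $L(\cdot)$ of Lion and $M(\cdot)$ of Man are 1-Lipschitz maps from $[0,\infty)$ to $Y$. A {\it non-anticipative strategy} $\mathfrak s$ with initial position $L_0$ assigns to every $M$ a trajectory $L=\mathfrak s(M)$ starting at $L_0$, in such a way that $L|_{[0,t]}$ depends only on $M|_{[0,t]}$.

\begin{definition}
For $T\in(0,\infty]$, the {\it capture radius} of $Y$ is
$$\alpha_T(Y)=\sup_{L_0}\,\inf_{\mathfrak s}\,\sup_M\,\inf_{0\le t\le T}\rho\bigl(M(t),\mathfrak s(M)(t)\bigr).$$
\end{definition}

Thus $\alpha_T\ge\alpha_\infty$. The $(Y,\rho,\alpha,T)$-winning strategies of \cite{yufereva} exist for $\alpha>\alpha_T(Y)$ and do not exist for $\alpha<\alpha_T(Y)$.

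We describe Man's play in stages. At the start of a stage he chooses his motion, knowing $L$ up to that moment. The stage ends after a prescribed time, or when a closed condition on the positions first holds.

\begin{observation}\label{obs}
Suppose that such a rule has finitely many stages in every bounded time interval, and that from some initial positions it keeps $\rho(L,M)\ge a$ against every $L$. Then $\alpha_\infty(Y)\ge a$.
\end{observation}

Indeed, given $\mathfrak s$, extend the current motion indefinitely, apply $\mathfrak s$, and find the end of the stage. Changing $M$ after that moment does not change $L$ up to it. Induction gives a trajectory $M$ that follows the rule against $\mathfrak s(M)$.

\subsection{Basic notation}

\begin{itemize}
\item $K$ is a compact convex subset of a Euclidean space, with the metric $|p-q|$, and $\dim K$ is the dimension of its affine hull;
\item an {\it $\eta$-net} of a space is a subset within distance $\eta$ of every point;
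\item the constants in $O(\cdot)$ in Section~\ref{sec-proofs} are absolute;
\item $\omega_K(\eps)$ is the supremum of $\alpha_\infty(Y)$ over compact geodesic spaces $Y$ with $\dgh(Y,K)\le\eps$.
\end{itemize}

\subsection{Distance between metric spaces}

Two properties of the Gromov--Hausdorff distance $\dgh$ suffice for us.

\begin{lemma}[{\cite[Thm.~7.3.25, Cor.~7.3.28]{burago}}]\label{lem-gh}
Let $\eps,\eta>0$.
\begin{enumerate}
\item If $\dgh(Y,K)\le\eps$, then some pairs $(y,p)\in Y\times K$ can be declared {\rm partners} so that every point of either space has a partner, and $\bigl|\rho(y,y')-|p-p'|\bigr|\le3\eps$ for any two such pairs.
\item If a map $Y\to K$ changes all distances by at most $\eta$ and its image is an $\eta$-net, then $\dgh(Y,K)\le2\eta$.
\end{enumerate}
\end{lemma}

\section{Results}\label{sec-res}

\begin{theorem}\label{th-low}
There is an absolute constant $c>0$ such that the following holds for $0<\eps\le cR$.
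\begin{enumerate}
\item If $K\subset\R^2$ contains a disc of radius $R$, then there is a finite metric graph $Y$ with $\dgh(Y,K)\le\eps$ and $\alpha_\infty(Y)\ge c\,\eps\log(R/\eps)$.
\item If $K$ contains a three-dimensional ball of radius $R$, then there is a compact geodesic space $Y$ with $\dgh(Y,K)\le\eps$ and $\alpha_\infty(Y)\ge c\sqrt{R\eps}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th-up}
There is an absolute constant $C$ with the following property. Let $K$ have diameter $D$, let $0<\eps\le D/100$, and let $Y$ be a compact geodesic space with $\dgh(Y,K)\le\eps$.
\begin{enumerate}
\item If $\dim K=1$, then $\alpha_T(Y)\le9\eps$ for $T\ge CD$.
\item If $\dim K=2$, then $\alpha_T(Y)\le C\eps\log(D/\eps)$ for $T\ge CD^2/\eps$.
\item In every dimension, $\alpha_T(Y)\le9\sqrt{D\eps}$ for $T\ge CD\log(D/\eps)$. Also, $\alpha_T(K)\le De^{-T/D}$ for all $T$.
\end{enumerate}
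\end{theorem}

If a circle of length $2\eps$ is attached to $K$ at one point, Man keeps distance $\eps/2$ by running along it. Together with the theorems, this gives the result announced above.

\begin{corollary}
As $\eps\to0$, with constants depending on $K$,
$$\omega_K(\eps)\asymp\begin{cases}\eps,&\dim K=1,\\ \eps\log(1/\eps),&\dim K=2,\\ \sqrt\eps,&\dim K\ge3.\end{cases}$$
\end{corollary}

\begin{corollary}
There is a ball $K\subset\R^3$ with the following property. If $\gamma>1/2$ and $F(T)=e^{o(T)}$ as $T\to\infty$, then the theorem of \cite{yufereva} becomes false when $(20T+8)\sqrt\eps$ is replaced by $F(T)\eps^\gamma$, even if the first space is required to be $K$.
\end{corollary}

To see this, choose the radius $R$ so that $c\sqrt R=4$. For small $\eps$, put $\alpha=2\sqrt\eps$ and $T=D\log(D/\sqrt\eps)$. Then $\eps<\alpha^2$ and $\alpha_T(K)<\alpha$. However, $\alpha_T(Y)\ge\alpha+2\sqrt\eps$ for the space $Y$ of Theorem~\ref{th-low}, while $F(T)\eps^\gamma=o(\sqrt\eps)$.

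\begin{remark}
The graph in Item~1 of Theorem~\ref{th-low} is an abstract metric graph; it is not claimed to be planar. In Item~2, for any prescribed finite $T$, a finite graph gives the same lower bound for $\alpha_T$, with a smaller constant. Indeed, use the example for $\eps/2$, approximate it by finite graphs \cite[Prop.~7.5.5]{burago}, and apply the theorem of \cite{yufereva} after rescaling.
\end{remark}

\begin{remark}
In dimensions two and higher, the time in Theorem~\ref{th-up} grows as $\eps\to0$. We do not determine the modulus of continuity of $\alpha_T$ at $K$ for fixed $T$.
\end{remark}

\section{Proofs}\label{sec-proofs}

Subsection~\ref{ssec-net} gives a general way to build spaces close to $K$. Subsections~\ref{ssec-bar} and~\ref{ssec-turn} use it in dimension two and in higher dimensions. The theorems are proved in Subsections~\ref{ssec-low} and~\ref{ssec-up}.

\subsection{Networks}\label{ssec-net}

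\begin{definition}
Fix $\eps>0$. A {\it piece} is a compact geodesic space $(P,\rho_P)$ with a continuous map $f\colon P\to K$ such that $|f(a)-f(b)|\le\rho_P(a,b)+\eps$. A {\it route} from $p$ to $q$ is a nonempty finite sequence of paths, each in one piece, whose images form a continuous curve from $p$ to $q$. Its length is the sum of the lengths of these paths, measured in their pieces.
\end{definition}

Pieces are disjoint, even when their images meet. A {\it bridge} is a new segment of length $2\eps$ joining two points of pieces whose images are at most $\eps$ apart. We extend $f$ affinely to each bridge. Hence the image of a player on a bridge moves with speed at most $1/2$. A player {\it crosses} a bridge if he goes along it from one end to the other.

\begin{lemma}\label{lem-net}
Suppose that, in some family of pieces, any $p,q\in K$ are joined by a route of at most $15$ paths and of length at most $|p-q|+2\eps$. Then finitely many of these pieces, including any prescribed finite subfamily, can be joined by finitely many bridges into a compact geodesic space $Y$ such that
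\begin{equation}\label{eq-net}
-\eps\le\rho(a,b)-|f(a)-f(b)|\le42\eps\quad(a,b\in Y),\qquad\dgh(Y,K)\le100\eps .
\end{equation}
\end{lemma}

\begin{proof}
Take a finite $\eps$-net $N$ of $K$ and one such route for each pair of its points. Keep the pieces used by these routes and the prescribed pieces. Mark the ends of all paths of the routes, and also a finite $\eps$-net in every piece kept. Join two marked points by a bridge whenever their images are at most $\eps$ apart, and take the length metric.

Any $a\in Y$ is within $\eps$ of a marked point, whose image is within $\eps$ of some $p\in N$. Then $|f(a)-p|\le3\eps$. Choose $q$ for $b$ in the same way. The route from $p$ to $q$ and at most $16$ bridges give
$$\rho(a,b)\le2\eps+32\eps+|p-q|+2\eps\le|f(a)-f(b)|+42\eps.$$

A shortest path consists of paths in pieces separated by whole bridges, possibly with parts of bridges at its ends. Along a path in a piece, the displacement of the image exceeds the length by at most $\eps$. Along a whole bridge, it falls short of the length by at least $\eps$. This gives the lower estimate. Finally, $f(Y)\supset N$, so Lemma~\ref{lem-gh} applies.
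\end{proof}

\subsection{Barrier}\label{ssec-bar}

In this subsection $\eps=1$. Let $n$ be a large integer, $H=2^n$ and $R_n=16^n/(2\pi)$. Let $K\subset\R^2$ contain the disc of radius $2R_n$ about the origin. To the point with polar coordinates $(\varrho,\vartheta)$ we assign
$$x=R_n\vartheta\in\R/16^n\Z,\qquad y=\varrho-R_n+1,$$
and we call $y$ its {\it height}. Let $A$ be the annulus $\{1\le y\le H\}$, and let $d_0$ be the distance in the flat metric $dx^2+dy^2$. In $\{y\ge1\}$, flat length does not exceed Euclidean length. Conversely,
\begin{equation}\label{eq-flat}
|p-q|\le d_0(p,q)+1/2\qquad(p,q\in A).
\end{equation}
Indeed, put $t=|\Delta x|/(2R_n)\in[0,\pi/2]$. Then $|p-q|^2\le\Delta y^2+4(R_n+H)^2\sin^2t$, and for large $n$
$$2(R_n+H)\sin t-|\Delta x|\le2Ht-R_nt^3/4\le2H\sqrt{8H/R_n}\le1/2 .$$

For $0\le k\le n$, put
$$J_k^+=4^k\Z,\qquad J_k^-=\tfrac13(4^k-1)+4^k\Z .$$
Then $J_{k+1}^\pm\subset J_k^\pm$, and the distance between $J_k^+$ and $J_k^-$ is $(4^k-1)/3$. We use four kinds of pieces:
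\begin{itemize}
\item Euclidean segments of $K$ lying in $\{y\le1\}$ or in $\{y\ge H\}$;
\item the circles $\{y=1\}$ and $\{y=H\}$, with length element $|dx|$;
\item {\it links}, that is, segments of the flat metric in $A$ from $(x,y)$ to $(x',y')$ with $|x-x'|\le40yy'$, with flat length;
\item {\it ramps} of sign $\sigma\in\{+,-\}$, level $k\in\{0,\dots,n\}$ and foot $a\in J_k^\sigma$, that is, arcs $\{(a+\sigma(y^2-1),\,y):1\le y\le2^k\}$, with length element $|dx|$.
\end{itemize}
On a ramp $|\Delta x|\ge\Delta y^2$, so $d_0\le|\Delta x|+1/2$. By \eqref{eq-flat}, all of these are pieces. Moreover,
\begin{equation}\label{eq-narrow}
\text{the part of a link or ramp in $\{y\le\eta\}$ has $x$-extent at most $40\eta^2$.}
\end{equation}
The only case to check is a link with $y\le\eta<y'$, where the extent is at most $40yy'(\eta-y)/(y'-y)\le40y\eta$.

\begin{lemma}\label{lem-route}
These pieces satisfy the hypothesis of Lemma~\ref{lem-net}.
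\end{lemma}

\begin{proof}
A segment in $K$ consists of at most three pieces of the first kind and at most two segments in $A$. So it suffices to join $p=(x,y)$ and $q=(x+X,y')$ in $A$ by at most five paths of total length at most $d_0(p,q)+1$. Here $|X|$ is minimal and $y\le y'$. We use only the periods of the sets $J_k^\pm$, so we may assume $X\ge0$. If $X\le40yy'$, take one link.

Otherwise, put $\eta=\min\{y',X/(40y')\}\ge y$. Choose $j\le k$ with $2^{j-1}<y\le2^j$ and $2^{k-1}<\eta\le2^k$. Note that $X\ge40\eta^2\ge10\cdot4^k$. From $p$, take a link of extent between $4^j$ and $2\cdot4^j$ to the top of a negative ramp of level $j$ on the right. Its length exceeds its extent by at most $1/2$. Descend the ramp, reaching the circle $\{y=1\}$ before $x+3\cdot4^k$.

If $\eta=y'$, approach $q$ in the mirror way, by a positive ramp of level $k$ and a link. Connect the two feet along the circle. The total length is at most $X+1$.

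If $\eta<y'$, then $X=40\eta y'$. Follow the circle to a positive ramp of level $k$ with foot in $[x+3\cdot4^k,x+4\cdot4^k]$, and climb it. The remaining extent $X'$ satisfies
$$X/2\le X'\le40\cdot2^ky',\qquad X-X'\le20\eta^2.$$
Hence one link leads to $q$. Its length exceeds $X'$ by $E(X',|y'-2^k|)$, where $E(X,Z)=\sqrt{X^2+Z^2}-X$. If $2^k>y'$, this excess is at most $\eta^2/X\le1/40$. Otherwise, since $|\partial E/\partial X|\le Z^2/(2X^2)$, it is at most
$$E(X',y'-y)\le E(X,y'-y)+20\eta^2\cdot\frac{2y'^2}{X^2}=E(X,y'-y)+\frac1{40}.$$
As $d_0(p,q)=X+E(X,y'-y)$, the lemma follows.
\end{proof}

Let $Y$ be given by Lemma~\ref{lem-net}, with both circles prescribed. It is a finite metric graph. For a trajectory $L$ staying in $\{y\ge2\}$, let $x(t),y(t)$ be the coordinates of $f(L(t))$, with $x$ lifted to $\R$. The function $x(t)$ is 1-Lipschitz. Given a sign $\sigma$, define the {\it loss} on $[t,t']$ as
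$$t'-t-\sigma\bigl(x(t')-x(t)\bigr).$$
The loss is additive, and it is at least half the time spent on bridges.

\begin{lemma}\label{lem-bar}
For every $x_0$ there is a sign $\sigma$ with the following property. Every trajectory that starts with coordinates $(x_0,4)$, stays in $\{y\ge2\}$ and reaches height $H/2$ has by then a loss of at least $n/5000$.
\end{lemma}

\begin{proof}
For each $j\in\{2,\dots,n-7\}$, the inequality
\begin{equation}\label{eq-luck}
\operatorname{dist}(x_0,J^\sigma_{j+6})\le242\cdot4^j
\end{equation}
holds for at most one sign, because $(4^{j+6}-1)/3>484\cdot4^j$. Choose $\sigma$ so that it holds for at most half of these $n-8$ indices.

Consider a trajectory as in the statement, with loss $w$. Let $t_j$ be its first time at height $2^j$, and let $w_j$ be its loss on $[t_j,t_{j+1}]$. Until $t_{n-1}$ it uses only links, ramps and bridges. On $[t_i,t_{i+1}]$ it crosses at most $w_i$ bridges. By \eqref{eq-narrow},
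$$|x(t_{i+1})-x(t_i)|\le(1+w_i)(160\cdot4^i+2)\le180\cdot4^i(1+w_i).$$
Put $\bar w_j=\sum_{2\le i<j}4^{i-j}w_i$. Then
\begin{equation}\label{eq-drift}
|x(t_j)-x_0|\le(60+180\bar w_j)4^j,\qquad\sum_j\bar w_j\le w/3 .
\end{equation}
Call an index $j\in\{2,\dots,n-7\}$ {\it regular} if $\bar w_j\le1$ and the loss on $[t_j,t_{j+6}]$ is less than $1/400$. At most $w/3+6\cdot400w\le2401w$ indices are not regular.

Let $j$ be regular. On $[t_j,t_{j+6}]$ no bridge is crossed, and motion on bridges changes each coordinate by less than $1/400$. So the trajectory uses a single piece $P$. It climbs along $P$ from height $\eta=2^{j+1}$ to height $2\eta$, over an extent $X\le160\eta^2$. If $P$ were a link, the loss would be at least
$$\sqrt{X^2+\eta^2}-X\ge\frac{\eta^2}{2X+\eta}\ge\frac1{321}.$$
If $P$ were a ramp of sign $-\sigma$, the loss would be at least $6\eta^2$. Hence $P$ is a ramp of sign $\sigma$. It rises above $2^{j+6}-1$, so its level is at least $j+6$ and its foot lies in $J_{j+6}^\sigma$. This foot is within $2\cdot4^j$ of $x(t_j)$. Now \eqref{eq-drift} gives \eqref{eq-luck}.

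Thus at least half of the indices are not regular, and $2401w\ge(n-8)/2$. For large $n$ this gives $w\ge n/5000$.
\end{proof}

\subsection{Turns}\label{ssec-turn}

Let $K$ contain the ball of radius $2$ about the origin in a subspace $\R^3$, and let $\Sigma$ be the unit sphere of this subspace. Put $\beta=10^{-4}$. We choose a small absolute constant $\tau$, then a small constant $\kappa$ depending on $\tau$, and then take any sufficiently small $\eps$. Constants in $O(\cdot)$ do not depend on these choices. Define $\lambda,h,r$ and an acute angle $\theta$ by
$$\lambda^2=\kappa\eps,\qquad h=\lambda/2,\qquad r=\beta\lambda/4,\qquad1-\cos\theta=\eps/\lambda .$$
As $\eps\to0$, the numbers $\lambda$, $\eps/\lambda$ and $\theta$ tend to zero. In particular, $\theta^2\le3\eps/\lambda$.

Take a maximal subset of $\Sigma$ with pairwise Euclidean distances at least $\tau/2$. For each $\nu$ in it, call the points $o=(1\pm\tau)\nu$ {\it stations}, and fix orthonormal vectors $e_1,e_2\in\R^3$ orthogonal to $\nu$. The balls of radius $\tau/10$ about the stations are at distance more than $\tau/10$ from each other and from $\Sigma$. Put
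$$W_o=\{p\in\R^3:\ |p-o|\le\tau/10,\ \ (p-o)\cdot(e_1+\nu)\in2\lambda\Z\}.$$
This is a union of parallel discs. Let $G_o$ be the complete graph on a finite $\eps^2$-net of $W_o$ containing $o$. Its edges are copies of the straight segments, and they meet only at their ends.

Our pieces are all segments in $K$, the sphere $\Sigma$ with its inner metric, and the graphs $G_o$. The segments alone provide the routes for Lemma~\ref{lem-net}. Let $Y$ be the resulting space, with $\Sigma$ and all $G_o$ prescribed. The map $f$ followed by the orthogonal projection onto $\R^3$ is 1-Lipschitz. Denote the images of $L$ and $M$ under this map by $l$ and $m$, and put $z=m-l$. Thus $\rho(L,M)\ge|z|$.

Lion's {\it base point} is his position if he is in a piece, and a nearest end of his bridge otherwise. He is {\it committed} if his base point lies on a segment piece, or on an edge of some $G_o$ at distance more than $h$ from its ends.

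\begin{lemma}\label{lem-turn}
Let Lion be committed at time $0$, and let the angle between unit vectors $u_+$ and $u_-$ lie in $[2\theta,\pi/2]$. Then one can choose $u\in\{u_+,u_-\}$, knowing only $L(0)$, so that
$$\bigl(l(t)-l(0)\bigr)\cdot u\le t-\eps/2\qquad\text{for all }t\ge h .$$
\end{lemma}

\begin{proof}
The image of Lion's segment or edge lies in a line. Choose $u$ at an angle at least $\theta$ to this line. Always $\dot l\cdot u\le1$, and on bridges $\dot l\cdot u\le1/2$. This settles the case where Lion spends time at least $\eps$ on bridges during $[0,h]$. In the other case he cannot reach the far end of a bridge, so during $[0,h]$ he is on bridges or on his original segment or edge. Then $\dot l\cdot u\le\cos\theta$ almost everywhere on $[0,h]$, and $h(1-\cos\theta)=\eps/2$.
\end{proof}

When Man is on $\Sigma$ and $|z|\le11\lambda$, let $s$ be the spherical distance from $m$ to $l/|l|$. Let $m_0\in\Sigma$ be within $\lambda$ of $m$, and let $z^{\tan}$ be the component of $z$ orthogonal to $m_0$. Since $l/|l|-l=(1-|l|)m_0+O(\lambda^2)$, we have
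\begin{equation}\label{eq-tan}
s=|z^{\tan}|+O(\lambda^2).
\end{equation}

\begin{lemma}\label{lem-sphere}
Let Man be on $\Sigma$, with $|z|\le10\lambda$ and $s\ge r$. He can move along $\Sigma$ for time $h$ so that $|z|\ge r/2$ throughout and $s\ge r$ at the end.
\end{lemma}

\begin{proof}
During the move $|z|\le11\lambda$. So radial projection onto $\Sigma$ multiplies the speed of $l$ by at most $1+O(\lambda)$.

First suppose that $s\ge2r$, or that Lion's base point is on $\Sigma$. Man runs along the great circle directly away from $l(0)/|l(0)|$. Then $s(t)\ge s(0)+t-\Lambda(t)$, where $\Lambda(t)$ is the length of the projected path of Lion. Hence $s(t)\ge s(0)-O(\lambda^2)$, which suffices if $s(0)\ge2r$. Let the base point be on $\Sigma$. If Lion spends time at least $\eps$ on bridges, then
$$\Lambda(h)\le(h-\eps/2)(1+O(\lambda))\le h-\eps/2+O(\kappa\eps)\le h.$$
Otherwise he stays on $\Sigma$ and on bridges, and again $\Lambda(h)\le h$. So $s(h)\ge s(0)$.

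In the remaining case Lion is committed, since the graphs $G_o$ are far from $\Sigma$. Take $m_0=m(0)$. Apply Lemma~\ref{lem-turn} to the two unit tangent vectors at $m_0$ that make the angle $\theta$ with $z^{\tan}(0)$. Man runs along the great circle in the chosen direction $u$, so $m(t)=m_0+tu+O(\lambda^2)$. By \eqref{eq-tan},
$$s(t)\ge z(t)\cdot u-O(\lambda^2)\ge s(0)\cos\theta+t-\bigl(l(t)-l(0)\bigr)\cdot u-O(\kappa\eps).$$
Here $s(0)(1-\cos\theta)\le2r\eps/\lambda\le\eps/4$. Therefore $s(t)\ge s(0)-\eps$ throughout, and $s(h)\ge s(0)+\eps/4-O(\kappa\eps)\ge s(0)$.

In both cases \eqref{eq-tan} gives $|z|\ge r/2$.
\end{proof}

The next lemma lets Man turn the vector $z$ away from the radial direction. In $K$ itself, Lion could prevent this by moving parallel to Man.

\begin{lemma}\label{lem-station}
Let Man be at the vertex $o=(1\pm\tau)\nu$ of $G_o$, and let $|z|=\lambda$. Keeping $|z|\ge\lambda/100$, he can arrive in finite time at a vertex of $G_o$ with $|z|\le8\lambda$ and $|z^\perp|\ge\beta\lambda$, where $z^\perp$ is the component of $z$ orthogonal to $\nu$.
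\end{lemma}

\begin{proof}
Use the basis $e_1,e_2,e_3$, where $e_3\in\{\nu,-\nu\}$ is chosen so that initially $z_3\ge0$. Put
$$\Psi(z)=z_1+\frac{25z_2^2}{\lambda}-\frac{(z_3-\lambda)^2}{12\lambda}.$$
Man moves from vertex to vertex and stops at the first one where $|z^\perp|\ge\beta\lambda$. If he does not stop at once, then initially
\begin{equation}\label{eq-inv}
|z^\perp|<\beta\lambda,\qquad\Psi(z)\ge-2\beta\lambda,\qquad|m-o|\le\tau/20 .
\end{equation}

Consider any vertex at which \eqref{eq-inv} holds, and count time from there. We have $\Psi(z)\le2\beta\lambda$ and $(z_3-\lambda)^2\le48\beta\lambda^2$. Hence $|z_3-\lambda|\le0.07\lambda$ and $|\nabla\Psi(z)-e_1|\le0.02$. Also $|z\cdot(e_1+\nu)|\in[0.9\lambda,1.1\lambda]$. Since $m\in W_o$, the point $l$ is at distance more than $0.6\lambda$ from $W_o$. It is also far from $\Sigma$ and from the other graphs. So Lion is committed.

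Apply Lemma~\ref{lem-turn} to the directions of $\nabla\Psi(z)\pm2\theta e_2$; the angle between them lies in $[3\theta,5\theta]$. Let $g$ be the chosen vector and $u=g/|g|$. The ray from $m$ in the direction $u$ meets the next disc of $W_o$ at a distance between $1.8\lambda$ and $2.3\lambda$. Man runs along the edge to a vertex within $\eps^2$ of that point. This takes time $t_1\in[h,3\lambda]$, and for $t\le t_1$
$$z(t)=z(0)+\Delta+O(\eps^2),\qquad\Delta=tu-\bigl(l(t)-l(0)\bigr).$$
From $|tu-\Delta|\le t$ we get $|\Delta|^2\le2t\,u\cdot\Delta\le6\lambda\,u\cdot\Delta$. Since $|g|\ge1$,
\begin{align*}
\Psi(z(t))-\Psi(z(0))&\ge g\cdot\Delta-2\theta|\Delta_2|+\frac{25\Delta_2^2}{\lambda}-\frac{\Delta_3^2}{12\lambda}-O(\eps^2)\\
&\ge\frac{u\cdot\Delta}2-\frac{\theta^2\lambda}{25}-O(\eps^2)\ \ge\ \frac{u\cdot\Delta}2-0.13\,\eps .
\end{align*}
Thus $\Psi\ge-3\beta\lambda$ along the edge. As $\Psi<-0.06\lambda$ on the ball $|z|\le\lambda/100$, the vector $z$ stays outside this ball. At time $t_1$, Lemma~\ref{lem-turn} gives $u\cdot\Delta\ge\eps/2$, so $\Psi$ has grown by at least $\eps/10$. Also $|z(t_1)|\le1.1\lambda+2t_1\le8\lambda$.

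Until Man stops, $\Psi\le2\beta\lambda$ at the vertices. So he uses at most $40\beta\lambda/\eps+1$ edges, of total length at most $120\beta\kappa+3\lambda\le\tau/20$. In particular, the last condition in \eqref{eq-inv} persists until he stops.
\end{proof}

\subsection{Proof of Theorem~\ref{th-low}}\label{ssec-low}

\paragraph{Man's strategy in dimension two.}
Take the graph of Subsection~\ref{ssec-bar} and put $r=n/10^4$. Lion starts on the circle $\{y=1\}$, and Man always stays on the circle $\{y=H\}$. Let $s$ be the distance between their $x$-coordinates in $\R/16^n\Z$. Man acts as follows.
\begin{enumerate}
\item He rests until Lion's height is $4$.
\item He takes the sign $\sigma$ of Lemma~\ref{lem-bar} for Lion's current $x$-coordinate, and runs in the direction $\sigma$ at full speed until $s\ge r$. This may hold at once.
\item He then plays in steps of unit duration. He runs away from Lion's $x$-coordinate if $s\le r+1$ at the start of the step, and stands still otherwise.
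\end{enumerate}
Whenever Lion's height falls to $2$, Man returns to the first instruction. By \eqref{eq-net}, climbing from height $2$ to height $4$ takes time at least $1$, so Observation~\ref{obs} applies.

Under the second instruction, Lion's loss equals the change in the signed difference of the $x$-coordinates. While $s<r$, it is less than $2r=n/5000$. By Lemma~\ref{lem-bar}, Lion's height is therefore at most $H/2$ under the first two instructions, and $\rho(L,M)\ge H/2-1$. Under the third instruction $s\ge r$ is preserved, because Lion's $x$-coordinate is 1-Lipschitz. Both images are then at distance at least $R_n$ from the origin, so $\rho(L,M)\ge2r/\pi-1$. Hence $\alpha_\infty(Y)\ge r/2$ for large $n$.

Now let $K$ contain a disc of radius $R$. Put $\mu=\pi R\,16^{-n}$, where $n$ is the least integer with $100\mu\le\eps$. It is large when $\eps/R$ is small. Apply the construction to $K/\mu$ and multiply all distances by $\mu$. Since $\mu\ge\eps/1600$ and $n\ge\log_{16}(R/\eps)$, Item~1 follows.

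\paragraph{Man's strategy in higher dimensions.}
Take the space and the constants of Subsection~\ref{ssec-turn}. Suppose that Man walks at full speed along a geodesic of $Y$ between two points, each on $\Sigma$ or on some $G_o$. Let $q$ be the image of his destination, and let $u$ be the direction of $q-m(0)$. By \eqref{eq-net}, the walk takes time $t_1\le|q-m(0)|+42\eps$. For $t\le t_1$ the triangle inequality gives $\rho(L(t),M(t))\ge|q-l(0)|-t_1$. Consequently,
\begin{equation}\label{eq-walk}
\rho\bigl(L(t),M(t)\bigr)\ge z(0)\cdot u-42\eps,\qquad z(t_1)\cdot u\ge z(0)\cdot u-42\eps .
\end{equation}

Call a position {\it safe} if Man is on $\Sigma$ and either $|z|\ge10\lambda$, or $|z|<10\lambda$ and $s\ge r$. The players start at antipodal points of $\Sigma$, which is safe. From a safe position, Man first waits as long as $|z|>10\lambda$. If then $s\ge r$, Lemma~\ref{lem-sphere} takes him to a safe position. Otherwise $|z|=10\lambda$ and $s<r$, and he does the following.
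\begin{itemize}
\item By \eqref{eq-tan}, $z$ makes an angle less than $1^\circ$ with $\sigma m$ for some sign $\sigma$. Man walks to a station $o=(1+\sigma\tau)\nu$ with $|\nu-m|\le\tau/2$. The vector $o-m=\sigma\tau m+(1+\sigma\tau)(\nu-m)$ makes an angle less than $40^\circ$ with $\sigma m$. So $z\cdot u\ge5\lambda$ at the start. By \eqref{eq-walk}, the distance stays at least $4\lambda$, and $|z|\ge4\lambda$ on arrival.
\item He waits until $|z|=\lambda$ and applies Lemma~\ref{lem-station}. Now $m=\nu+O(\tau)$, $|z|\le8\lambda$ and $|z^\perp|\ge\beta\lambda$.
\item Put $e=z^\perp/|z^\perp|$. He walks to $q=\sqrt{1-\tau}\,\nu+\sqrt\tau\,e\in\Sigma$. For this walk $u=e+O(\sqrt\tau)$, so $u\cdot q=O(\sqrt\tau)$, and $z\cdot u\ge\beta\lambda-O(\sqrt\tau\lambda)$ at the start. By \eqref{eq-walk}, the distance stays at least $\beta\lambda/2$, and $z\cdot u\ge\beta\lambda/2$ on arrival. If then $|z|<10\lambda$, formula \eqref{eq-tan} gives
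$$s\ge\beta\lambda/2-O(\sqrt\tau\lambda)-O(\lambda^2)\ge r.$$
So the position is safe again.
\end{itemize}
Each passage between safe positions has finitely many stages and takes time at least $h$. A wait may last forever, which does Man no harm. At all times $\rho(L,M)\ge r/2$. By Observation~\ref{obs},
$$\alpha_\infty(Y)\ge\beta\sqrt{\kappa\eps}/8,\qquad\dgh(Y,K)\le100\eps.$$
For a ball of radius $R$, apply this to $2K/R$ with $\eps/(50R)$ in place of $\eps$, and scale back. This proves Item~2. \qed

\subsection{Proof of Theorem~\ref{th-up}}\label{ssec-up}

Put $\delta=3\eps$ and use the partners of Lemma~\ref{lem-gh}. All choices of partners and geodesics are fixed in advance. Let $m(t)$ be a partner of $M(t)$. To {\it go to} a point $q\in K$ means to run at full speed along a geodesic of $Y$ to a partner of $q$. Let $l(t)$ be a partner of $L(t)$, taken to be $q$ on arrival. In time $t$, each of $l$ and $m$ moves by at most $t+\delta$.

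\paragraph{Item 1.}
We treat $\dim K\le2$, since this step also begins the proof of Item~2. Choose coordinates in which $(0,0)$ and $(D,0)$ belong to $K$. Then $K\subset[0,D]\times\R$. Lion goes to $(0,0)$ and then towards $(D,0)$ through points spaced at most $\delta$ apart. Each such move takes time at most $2\delta$ and changes $m_1-l_1$ by at most $4\delta$. This difference is nonnegative at $(0,0)$ and nonpositive at $(D,0)$. So, within time $O(D)$, he arrives at a point with $|m_1-l_1|\le2\delta$. If $\dim K=1$, then $\rho(L,M)\le3\delta$ at that moment.

\paragraph{Item 2: Lion's strategy.}
Continue from this moment, and reflect $K$ so that $m_2\ge0$. Lion {\it checks} the positions now, on every arrival, and after every $\delta$ units of running. Between checks, $m-l$ changes by at most $4\delta$. He stops at the first check with $m_2-l_2\le20\delta$; at that check $|m_2-l_2|\le20\delta$. Until then he plays in rounds.

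A round begins at a check with $l=p$, $p_2\ge0$ and $|m_1-p_1|\le2\delta$. Lion goes to the point $q^0$ of the segment $[p,m]$ with $q_2^0=p_2+6\delta$. This takes time at most $8\delta$, during which $|m_1-l_1|\le20\delta$. If $|m_1-l_1|\le2\delta$ on arrival, the round ends. Otherwise assume $m_1-l_1>2\delta$; the other case is symmetric. Put
$$q^k=q^0+\bigl((4^k-1)\delta,\ 6(2^k-1)\delta\bigr).$$
Let $N$ be the least index with $q^{N+1}\notin K$, and let $q^*$ be the last point of $K$ on $[q^N,q^{N+1}]$. Note that $N\le\log_4(1+D/\delta)$. Lion goes to $q^1,\dots,q^N,q^*$ in turn. The round ends at the first check with $m_1-l_1\le2\delta$; then $|m_1-l_1|\le2\delta$. If he reaches $q^*$ and the round does not end, he stops.

\paragraph{Item 2: estimates.}
Consider the move from $a=q^k$ to the next point $b$. The segment $[a,b]$ has slope at most $2$, and $|b-a|\le b_1-a_1+6\delta\le9\cdot4^k\delta$. At time $t$ after the start of this move,
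\begin{equation}\label{eq-leg}
|l-a|\le t+\delta,\qquad|l-b|\le|b-a|-t+2\delta .
\end{equation}
The second inequality gives $l_1\ge a_1+t-8\delta$. Summing over the moves, we obtain at every check
\begin{equation}\label{eq-lag}
|m_1-l_1|\le(8N+29)\delta=O\bigl(\eps\log(D/\eps)\bigr).
\end{equation}

By \eqref{eq-leg}, $l$ lies in the filled ellipse with foci $a,b$ and major axis $|b-a|+3\delta$. Its distance from $[a,b]$ is at most the minor semiaxis, which is
$$\tfrac12\sqrt{6\delta|b-a|+9\delta^2}<4\cdot2^k\delta.$$
Since $a_2=p_2+6\cdot2^k\delta$, we get $l_2\ge p_2+2\delta$. So each completed round raises $l_2$ by at least $2\delta$. A round lasts $O(D)$, and hence Lion stops within time $O(D^2/\eps)$.

If he stops with $|m_2-l_2|\le20\delta$, then \eqref{eq-lag} finishes the proof. Otherwise he stops at $q^*$, with $m_1>q_1^*$ and $m_2>q^*_2$. Let $v$ be the point of the line $q^Nq^{N+1}$ with $v_1=m_1$. Then $v\notin K$ and $v_2>0$. The segment from $(m_1,0)$ to $m$ lies in $K$, so $m_2<v_2\le q_2^*+2(m_1-q_1^*)$. Again \eqref{eq-lag} gives $\rho(L,M)=O(\eps\log(D/\eps))$.

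\paragraph{Item 3.}
Put the origin at a partner of $L_0$. Let $h=\sqrt{D\delta}$ and $m^k=m(kh)$, and define
$$a_k=\frac{h-\delta}{h+\delta}\left(1-\Bigl(1-\frac{h+\delta}D\Bigr)^k\right),\qquad p^k=a_km^k\in K .$$
Then
$$|p^{k+1}-p^k|\le a_k(h+\delta)+(a_{k+1}-a_k)D=h-\delta.$$
Lion learns $p^k$ at time $kh$, so he can be at a partner of $p^k$ at time $(k+1)h$. At that time
$$\rho(L,M)\le(1-a_k)D+\delta+h\le\frac{2\delta D}h+De^{-kh/D}+\delta+h .$$
This is at most $5h\le9\sqrt{D\eps}$ once $kh\ge D\log(D/h)$. For $Y=K$, the same argument works with $\delta=0$ and arbitrarily small $h$, and gives $\alpha_T(K)\le De^{-T/D}$. \qed

\end{document}
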